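# Incompleteness and Lower Bounds for the Modal Logics CO and CO\*

Claude

*Autonomous unpublished manuscript*

## Abstract

Boutilier's logics CO and CO\* describe qualitative possibility using operators for accessible and inaccessible worlds. We show that their published completeness theorems are false. The axioms are complete at modal depth one, and for the fragment expressing plausibility, belief, conditionals and only knowing, but they miss a valid variable-free sentence of depth two. The gap is large. Validity is coNP-complete for CO and $\Pi_2^p$-complete for CO\*, while derivability is EXPTIME-complete for both, even among valid sentences. One further schema restores completeness, yet it is undecidable whether a given valid schema does so. Finally, whatever CO-valid schemata are added to CO\*, some valid sentences of length $O(n)$ require derivations with $2^n$ lines.

## 1 Introduction

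Qualitative possibility theory compares propositions by means of a ranking of worlds. A calculus for such comparisons allows an agent to draw conclusions when the ranking is only partly known. Boutilier (1992) proposed the modal logics CO and CO\* for this purpose. They have one operator for the worlds at least as possible as the current one, and another for the remaining, *inaccessible*, worlds. This language expresses possibility and entrenchment orderings, belief, default conditionals and only knowing. The calculi come with completeness theorems (Boutilier 1992, Theorems 1 and 2), which are taken from (Boutilier 1991). The same axioms underlie his later account of conditionals (Boutilier 1994).

We determine how far these theorems hold. They are true for sentences of modal depth one and for arbitrary nestings of the notions just listed. They are false in general. The axioms fix the behavior of the second operator between different ranks, but within a rank they allow it to range over any relation at all. We use this freedom to embed every normal bimodal logic among the valid sentences. It follows that derivability is EXPTIME-hard, that there are continuum many sound extensions of each calculus, and that no algorithm recognizes the valid schemata that repair it.

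The logic of inaccessible worlds is due to Humberstone (1983). Goranko (1990) studied completeness and incompleteness in this language, including the passage from models with two overlapping relations to models with complementary ones. Zolin (2025) gives finite axiomatizations for the basic logic and axiomatizes several classes of frames. Our repair uses standard methods, and we claim no priority for the existence of *some* complete system for rankings. To our knowledge, neither the failure of the completeness theorems for CO and CO\* nor the lower bounds proved here have been noticed before.

In Section 2 we find the models that the axioms really describe, give the counterexample, and supply the missing schema. Section 3 contains the lower bounds, including one on the length of proofs that survives the repair.

## 2 The Axioms and Their Models

### 2.1 The Logics CO and CO\*

The language $\mathbf L$ is built from a denumerable set $\mathbf P$ of variables and the constants $\top,\bot$, using the Boolean connectives and the operators $\Box$ and $\overleftarrow\Box$. Their duals are $\Diamond$ and $\overleftarrow\Diamond$. We put $\overleftrightarrow\Box A\equiv_{df}\Box A\wedge\overleftarrow\Box A$, with dual $\overleftrightarrow\Diamond$. Let $V$ be the set of all valuations of $\mathbf P$.

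**Definition (Boutilier 1991)** A *CO-model* is a triple $\langle W,R,\varphi\rangle$, where $W$ is a nonempty set, $R$ is a transitive and connected relation on $W$, and $\varphi$ assigns a set of worlds to each variable. The sentence $\Box A$ holds at $w$ iff $A$ holds at all $v$ with $wRv$. The sentence $\overleftarrow\Box A$ holds at $w$ iff $A$ holds at all other $v$. A *CO\*-model* is a CO-model in which every valuation in $V$ occurs at some world.

Connectedness means that $wRv$ or $vRw$ for all $w,v$, so $R$ is reflexive. We write $w\sim v$ when both hold, and call the classes of $\sim$ *clusters*. We write $v<w$ when $wRv$ fails, and say that $v$ is *below* $w$. Thus higher worlds are more possible.

**Definition (Boutilier 1991)** The calculus CO has all instances of tautologies, together with the following schemata and rules.

- **K** $\Box(A\supset B)\supset(\Box A\supset\Box B)$
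- **K′** $\overleftarrow\Box(A\supset B)\supset(\overleftarrow\Box A\supset\overleftarrow\Box B)$
- **T** $\Box A\supset A$
- **4** $\Box A\supset\Box\Box A$
- **S** $A\supset\overleftarrow\Box\Diamond A$
- **H** $\overleftrightarrow\Diamond(\Box A\wedge\overleftarrow\Box B)\supset\overleftrightarrow\Box(A\vee B)$
- **Nec** From $A$ infer $\overleftrightarrow\Box A$.
- **MP** From $A$ and $A\supset B$ infer $B$.

The calculus CO\* has in addition the axioms

- **LP** $\overleftrightarrow\Diamond\alpha$, for each satisfiable propositional $\alpha$.

We have taken **H** in its strong form. Putting $\overleftarrow\Box$ in its consequent would only remove theorems, so our counterexample applies on that reading too.

A sentence is *CO-valid* (*CO\*-valid*) if it holds at every world of every CO-model (CO\*-model). For a set $\Gamma$ of sentences, CO $+\,\Gamma$ and CO\* $+\,\Gamma$ have all substitution instances of members of $\Gamma$ as further axioms. We call such an extension *sound* if the members of $\Gamma$ are CO-valid. It is *complete* if it derives all CO-valid sentences or all CO\*-valid sentences, respectively.

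Boutilier defines belief and only knowing by

$$\mathsf BA\equiv_{df}\overleftrightarrow\Diamond\Box A,\qquad O(A)\equiv_{df}\overleftrightarrow\Box\big(A\supset(\Box A\wedge\overleftarrow\Box\neg A)\big).$$

His plausibility and entrenchment comparisons, and his conditional $\Rightarrow$, are defined from $\Box$ and $\overleftrightarrow\Box$ alone.

### 2.2 A Counterexample

We first give the second operator a relation of its own.

**Definition** A *loose model* is a tuple $\langle W,R,I,\varphi\rangle$, where $\langle W,R,\varphi\rangle$ is a CO-model and $I$ is a relation on $W$ such that

$$v<w\ \text{ implies }\ wIv,\qquad\text{and}\qquad wIv\ \text{ implies }\ vRw.$$

Here $\overleftarrow\Box A$ holds at $w$ iff $A$ holds at all $v$ with $wIv$. The model is *full* if every valuation occurs in it.

Inside a cluster, $I$ is arbitrary. The CO-models are the loose models in which $I$ is empty inside every cluster. Since $R\cup I=W\times W$, the operator $\overleftrightarrow\Box$ always ranges over all worlds.

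**Theorem 1** *The theorems of CO are exactly the sentences true throughout every loose model. The theorems of CO\* are exactly those true throughout every full loose model.*

**Proof** The schemata **K**, **K′**, **T** and **4** clearly hold, and **S** holds because $wIv$ implies $vRw$. If $\Box A\wedge\overleftarrow\Box B$ holds anywhere, then $A\vee B$ holds everywhere, which gives **H**. The axioms **LP** hold in full models. Both rules preserve truth throughout a model.

For the converse, take the canonical model of the calculus. Its worlds are the maximal consistent sets, and it has the usual relations $R$ for $\Box$ and $I$ for $\overleftarrow\Box$. By **T** and **4**, $R$ is reflexive and transitive. By **S**, $wIv$ implies $vRw$.

Put $E=R\cup I$. Then $wEv$ iff $v$ contains every $\beta$ with $\overleftrightarrow\Box\beta\in w$. For the nontrivial direction, suppose that neither $wRv$ nor $wIv$. Choose $A,B\notin v$ with $\Box A,\overleftarrow\Box B\in w$. Then $\overleftrightarrow\Box(A\vee B)\in w$ and $A\vee B\notin v$.

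The case $A=B$ of **H** gives $\overleftrightarrow\Diamond\overleftrightarrow\Box A\supset\overleftrightarrow\Box A$. So $E$ is Euclidean as well as reflexive, and hence is an equivalence relation. If $\alpha$ is not a theorem, restrict the model to the $E$-class of some $w_0$ containing $\neg\alpha$. This preserves truth. Within the class, failure of $wRv$ implies $wIv$, and hence $vRw$. We therefore have a loose model refuting $\alpha$.

In the case of CO\*, let $f$ be any valuation. By **LP**, the literals true under $f$ are consistent with $\{\beta:\overleftrightarrow\Box\beta\in w_0\}$. So $f$ occurs in the class of $w_0$, and the model is full. ∎

In a CO-model, $\overleftarrow\Box\bot$ holds just at the least possible worlds. Consider the sentence

$$g\equiv_{df}\Diamond\overleftarrow\Box\bot\ \wedge\ \overleftarrow\Diamond\overleftarrow\Box\bot .$$

It says that one least possible world is accessible and another is not.

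**Theorem 2** *The sentence $\neg g$ is CO-valid, but it is not a theorem of CO\*. Hence neither CO nor CO\* is complete.*

**Proof** Suppose that $wRu$ in a CO-model and that $\overleftarrow\Box\bot$ holds at $u$. Then every world is accessible from $u$, and by transitivity from $w$. So the second conjunct of $g$ fails at $w$.

Now take a single cluster consisting of the valuations in $V$ and one more world $x$, and let $I=\{x\}\times V$. This is a full loose model. The sentence $\overleftarrow\Box\bot$ holds on $V$, so $g$ holds at $x$. Apply Theorem 1. ∎

**Example** The missing sentences include basic laws of possibility theory. The *guaranteed possibility* of a proposition is the degree of its least possible world (see Benferhat, Dubois, Kaci and Prade 2002). In a finite CO-model where $p$ and $q$ both occur, $\overleftrightarrow\Box(\overleftarrow\Diamond p\supset\overleftarrow\Diamond q)$ says that this degree is at least as high for $p$ as for $q$. Comparability of the two degrees is expressed by

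$$\overleftrightarrow\Box(\overleftarrow\Diamond p\supset\overleftarrow\Diamond q)\ \vee\ \overleftrightarrow\Box(\overleftarrow\Diamond q\supset\overleftarrow\Diamond p).$$

This is CO-valid, since the truth sets of $\overleftarrow\Diamond p$ and $\overleftarrow\Diamond q$ are upward closed and therefore nested. It is not a theorem of CO\*, since it fails in the single cluster $V$ with $I$ the identity.

### 2.3 The Extent of Completeness

The sentence $\neg g$ has modal depth two. No counterexample of smaller depth exists, and the notions for which CO was designed are unaffected.

**Theorem 3** *Let $\alpha$ have modal depth at most one, or let its only modal operators be $\Box$, $\overleftrightarrow\Box$ and $O$, nested in any way. If $\alpha$ is CO-valid (CO\*-valid), then it is a theorem of CO (of CO\*).*

**Proof** Let $\alpha$ fail at $w$ in a loose model $M$. We build a CO-model that refutes $\alpha$ and has the same valuations as $M$. Theorem 1 then gives the result.

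For depth at most one, put $\{v:wRv\}$ in one cluster. Put a disjoint copy of $\{v:wIv\}$ in a second cluster below it, omitting this cluster if it is empty. The valuations seen from $w$ by each operator are unchanged, so $\alpha$ still fails at $w$.

For the second class, note that $O(A)$ holds in a loose model iff the truth set $X$ of $A$ is upward closed and $I\cap(X\times X)=\emptyset$. Equivalently, either $X$ is empty, or $X$ is the top cluster and contains no $I$-edge.

If $M$ has no top cluster, or its top cluster contains no $I$-edge, use $\langle W,R,\varphi\rangle$. Otherwise, replace the top cluster by an infinite ascending sequence of copies of it, and forget $I$. In this last case $O(A)$ holds, in either model, iff $A$ is true nowhere.

In both cases the projection to $M$ is onto, and it maps the worlds accessible from $u$ onto those accessible from the image of $u$. It therefore respects $\Box$ and $\overleftrightarrow\Box$. By the description just given, it also respects $O$. By induction it preserves the truth value of $\alpha$. ∎

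What the axioms omit is that a world inaccessible from $w$ stays inaccessible as we move upward or within the cluster of $w$. This is expressed by the sentence

$$\mathbf J:\qquad\overleftarrow\Diamond p\supset\Box\overleftarrow\Diamond p .$$

Call a loose model *persistent* if $wRu$ and $wIv$ imply $uIv$. The construction below is a form of Segerberg's (1971) bulldozing.

**Theorem 4** *For every persistent loose model there is a CO-model with the same valuations in which the same sentences are satisfied. Consequently CO $+\,\mathbf J$ and CO\* $+\,\mathbf J$ are sound and complete.*

**Proof** Take as worlds the pairs $(w,0)$ for all $w\in W$, and the pairs $(w,m)$ for all integers $m\ge1$ and all $w$ with $wIw$. Give $(w,m)$ the valuation of $w$. Put

$$(w,m)\,R'\,(v,n)\quad\text{iff}\quad w<v,\ \text{ or }\ w\sim v\text{ and }m\ge n .$$

This relation is transitive and connected. The worlds accessible from $(w,m)$ project onto $\{v:wRv\}$. We check that the inaccessible ones project onto $\{v:wIv\}$.

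Suppose $(v,n)$ is inaccessible from $(w,m)$. If $v<w$, then $wIv$. Otherwise $v\sim w$ and $n>m$. Then $vIv$, and persistence gives $wIv$.

Conversely, suppose $wIv$. If $v<w$, then $(v,0)$ is inaccessible from $(w,m)$. Otherwise $v\sim w$, and persistence gives $vIv$. So $(v,m+1)$ exists, and it is inaccessible from $(w,m)$.

By induction, $(w,m)$ and $w$ satisfy the same sentences.

The sentence $\mathbf J$ is CO-valid by transitivity. For completeness, repeat the proof of Theorem 1 with $\mathbf J$ added. Suppose $wRu$ and $wIv$ in the canonical model. For each $A\in v$ we have $\overleftarrow\Diamond A\in w$, so $\overleftarrow\Diamond A\in u$ by $\mathbf J$. Hence $uIv$, and the countermodel is persistent. ∎

The schema $\mathbf J$ has depth two, has one variable, and mixes the two operators. Each of these features is necessary.

**Theorem 5** *Let $\Gamma$ consist of all CO-valid sentences that (i) have modal depth at most one, or (ii) contain no variables, or (iii) use only the operators $\Box$ and $\overleftrightarrow\Box$, or (iv) use only the operators $\overleftarrow\Box$ and $\overleftrightarrow\Box$. Then $\mathbf J$ is not a theorem of CO\* $+\,\Gamma$.*

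**Proof** Take a single cluster $W=V\cup\{z\}$, with all variables false at $z$. Let $I=(V\times W)\cup\{(z,z)\}$. This model is full. The sentence $\overleftarrow\Diamond p$ holds on $V$ and fails at $z$, so $\mathbf J$ fails on $V$.

It suffices to show that each member of $\Gamma$ holds throughout this frame under every assignment of sets to the variables. For kinds (i) and (iii) this follows from Theorems 1 and 3.

For kind (ii), every world has both an $R$-successor and an $I$-successor. In any such model, a variable-free sentence has the truth value obtained by erasing its modal operators. The integers, in their usual order, form a CO-model of this sort.

For kind (iv), form a CO-model from an infinite descending sequence of clusters that are copies of $V$, with an infinite descending sequence of copies of $\{z\}$ below all of them. The projection to $W$ is onto. It maps the worlds inaccessible from $u$ onto the $I$-successors of the image of $u$. So it preserves sentences of kind (iv). ∎

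In particular, adding the transitivity schema $\overleftarrow\Box A\supset\overleftarrow\Box\overleftarrow\Box A$ does not repair either calculus.

## 3 Lower Bounds

### 3.1 Sound Extensions

We now place arbitrary Kripke models inside a single cluster. Simulating two relations by one goes back to Thomason (1974), and variable-free markers are a familiar tool in undecidability proofs (see Chagrov and Zakharyaschev 1997). Here the marker is $g$, which is false in every CO-model. As a result, everything we encode becomes a valid sentence.

Let $\mathbf L_2$ be the bimodal language over $\mathbf P$ with operators $\Box_1$ and $\Box_2$. The translation $\alpha\mapsto\alpha^t$ fixes variables and constants, commutes with the Boolean connectives, and satisfies

$$(\Box_1\alpha)^t=\overleftarrow\Box(g\supset\alpha^t),\qquad(\Box_2\alpha)^t=\overleftarrow\Box\big(\neg g\supset\overleftarrow\Box(g\supset\alpha^t)\big).$$

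Put $\tau(\alpha)=g\supset\alpha^t$. By Theorem 2, $\tau(\alpha)$ is CO-valid for every $\alpha$.

Given a Kripke model $N=\langle X,Q_1,Q_2,\psi\rangle$, we define a full loose model $N^\sharp$. It has a single cluster, the disjoint union of $X$, a copy $\{x':x\in X\}$, and $V$. The worlds $x$ and $x'$ have the valuation of $x$ in $N$, and each $f\in V$ has the valuation $f$. The relation $I$ is given as follows.

- The successors of $x$ are $x'$, all members of $V$, and all $y$ with $xQ_1y$.
- The successors of $x'$ are $x'$ itself and all $y$ with $xQ_2y$.
- Members of $V$ have no successors.

**Lemma 6** *In $N^\sharp$ the truth set of $g$ is $X$. For $x\in X$, the sentence $\alpha^t$ holds at $x$ in $N^\sharp$ iff $\alpha$ holds at $x$ in $N$. Moreover, if all substitution instances of $\alpha$ hold throughout $N$, then all substitution instances of $\tau(\alpha)$ hold throughout $N^\sharp$.*

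**Proof** The truth set of $\overleftarrow\Box\bot$ is $V$, so that of $g$ is $X$. From $x$, one $I$-step into $X$ reaches exactly the $Q_1$-successors of $x$. One step out of $X$, followed by one step into $X$, reaches exactly its $Q_2$-successors. The second claim follows by induction.

For each $\beta\in\mathbf L$ we define $\beta_0,\beta_1\in\mathbf L_2$ such that $\beta$ holds at $x$ (at $x'$) in $N^\sharp$ iff $\beta_0$ (respectively $\beta_1$) holds at $x$ in $N$. Variables and Boolean connectives are immediate. A sentence $\Box\beta$ has the same truth value at all worlds, so $\top$ or $\bot$ will serve. Finally, put

$$(\overleftarrow\Box\beta)_0=\Box_1\beta_0\wedge\beta_1\wedge c,\qquad(\overleftarrow\Box\beta)_1=\Box_2\beta_0\wedge\beta_1,$$

where $c$ is $\top$ if $\beta$ holds throughout $V$, and $\bot$ otherwise.

Given a substitution $\sigma$ into $\mathbf L$, let $\sigma_0(p)=(\sigma p)_0$. Since $g$ has no variables, the earlier induction shows that $\sigma(\alpha^t)$ holds at $x$ in $N^\sharp$ iff $\sigma_0\alpha$ holds at $x$ in $N$. Outside $X$, the sentence $\sigma(\tau(\alpha))$ holds because $g$ fails. ∎

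Let $C$ be either CO or CO\*, and let $\mathbf J'$ be the sentence $\overleftrightarrow\Box\neg g\supset\mathbf J$. For a normal bimodal logic $\Lambda$, define the sound extension

$$C_\Lambda=C+\big(\{\tau(\alpha):\alpha\in\Lambda\}\cup\{\mathbf J'\}\big).$$

**Theorem 7** *For every normal bimodal logic $\Lambda$:*

(a) *$\alpha\in\Lambda$ iff $\tau(\alpha)$ is a theorem of $C_\Lambda$;*

(b) *$C_\Lambda$ is complete iff $\Lambda$ is inconsistent;*

(c) *if $\Lambda$ is the least normal logic containing $\theta$, then $C_\Lambda$ has the same theorems as $C+(\tau(\theta)\wedge\mathbf J')$.*

**Proof** (a) One direction is immediate. Suppose $\alpha\notin\Lambda$, and let $N$ be the canonical model of $\Lambda$. By Lemma 6, every instance of $\tau(\beta)$ with $\beta\in\Lambda$ holds throughout $N^\sharp$. So does every instance of $\mathbf J'$, since $g$ holds somewhere. As $N^\sharp$ is a full loose model, all theorems of $C_\Lambda$ hold throughout it. But $\tau(\alpha)$ fails at any $x\in X$ that refutes $\alpha$ in $N$.

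(b) If $\Lambda$ is consistent, then $\tau(\bot)$ is valid and, by (a), not derivable. If $\Lambda$ is inconsistent, then $C_\Lambda$ derives $\neg g$. By **Nec** and $\mathbf J'$ it derives every instance of $\mathbf J$, so it is complete by Theorem 4.

(c) Let $\Lambda'$ be the set of $\alpha$ for which CO $+\,(\tau(\theta)\wedge\mathbf J')$ derives $\tau(\alpha)$. The theorems of this calculus are closed under substitution, and hence so is $\Lambda'$. By **K′**, the translations of $\Box_1$ and $\Box_2$ distribute over implication. So $\Lambda'$ contains the distribution axioms as well as the tautologies and $\theta$. It is closed under modus ponens. It is also closed under necessitation, since from $g\supset\alpha^t$ we derive both $(\Box_1\alpha)^t$ and $(\Box_2\alpha)^t$ by **Nec**.

Thus $\Lambda\subseteq\Lambda'$, and all axioms of $C_\Lambda$ are derivable in $C+(\tau(\theta)\wedge\mathbf J')$. The other inclusion is clear. ∎

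We can now apply three known results.

- It is undecidable, given $\theta\in\mathbf L_2$, whether the least normal logic containing $\theta$ is consistent (Thomason 1982).
- There are continuum many normal monomodal logics (Fine 1974).
- Some finitely axiomatizable normal monomodal logic is undecidable (Isard 1977).

The last two results pass to bimodal logics, because adding a second normal operator with no further axioms is conservative. To see this, interpret that operator by the empty relation in the canonical model. Theorem 7 then gives the following.

**Corollary 8** *Let $C$ be CO or CO\*. No algorithm decides, given a CO-valid sentence $\gamma$, whether $C+\gamma$ is complete. There are continuum many sound extensions of $C$ with distinct sets of theorems. For some CO-valid $\gamma$, the theorems of $C+\gamma$ are undecidable.*

### 3.2 The Complexity of Derivability and Validity

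The same construction gives a lower bound for the original calculi.

**Theorem 9** *Derivability in CO and derivability in CO\* are both EXPTIME-complete. Hardness holds even when the input is known to be CO-valid.*

For comparison, the intended semantics is much easier, under the usual assumptions of complexity theory. The bounds are those one would expect from tense logics of linear time (Litak and Wolter 2005) and from the logic of only knowing (Rosati 2000).

**Theorem 10** *CO-validity is coNP-complete, and CO\*-validity is $\Pi_2^p$-complete.*

**Proof of the lower bounds** For monomodal $\alpha$ and $\beta$, say that $\beta$ is a *global consequence* of $\alpha$ if $\beta$ holds throughout every Kripke model in which $\alpha$ holds throughout. Deciding this is EXPTIME-hard (Spaan 1993; Chen and Lin 1994). Write both formulas with $\Box_1$, and consider the CO-valid sentence

$$\overleftrightarrow\Box\tau(\alpha)\supset\tau(\beta).$$

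If $N$ is a counterexample to global consequence, take $Q_2$ to be empty. By Lemma 6, the full loose model $N^\sharp$ refutes this sentence.

Conversely, suppose a loose model refutes it. Let $X$ be the truth set of $g$, and let $Q_1=I\cap(X\times X)$. By induction, each $\Box_1$-formula $\delta$ holds at a world of this Kripke model iff $\delta^t$ holds there in the loose model. So $\alpha$ holds throughout $X$ and $\beta$ does not. By Theorem 1, the sentence is derivable, in either calculus, iff $\beta$ is a global consequence of $\alpha$.

CO-validity is coNP-hard because it includes propositional validity. For CO\*, let $\theta(\vec p,\vec q)$ be propositional. We claim that $\forall\vec p\,\exists\vec q\,\theta$ is true iff

$$\overleftrightarrow\Diamond\theta(\mathsf Bp_1,\dots,\mathsf Bp_n,\vec q)$$

is CO\*-valid. Each $\mathsf Bp_i$ has the same value at all worlds, and every assignment to $\vec q$ occurs in a CO\*-model. This gives the forward direction. For the converse, any values of the $\mathsf Bp_i$ can be obtained by placing one suitable world above the cluster $V$. ∎

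The upper bounds use one finite representation of models. Fix a sentence $\alpha$ with $n$ subformulas. A *type* is a truth assignment to its variables and to its subformulas of the forms $\Box\beta$ and $\overleftarrow\Box\beta$. A type thus evaluates every subformula of $\alpha$. Put

$$t^\Box=\{\beta:t\models\Box\beta\},\qquad t^\leftarrow=\{\beta:t\models\overleftarrow\Box\beta\},$$

where only subformulas of $\alpha$ are considered.

**Definition** A *ladder* is a sequence $T_0,\dots,T_k$ of sets of types, with $k\le n$, such that the following hold for every $t\in T_i$.

- **(L1)** For each subformula $\Box\beta$, we have $t\models\Box\beta$ iff every type in $T_i\cup\dots\cup T_k$ satisfies $\beta$.
- **(L2)** Every type in $T_0\cup\dots\cup T_{i-1}$ satisfies $t^\leftarrow$.
- **(L3)** For each subformula $\overleftarrow\Box\beta$ false in $t$, some type in $T_0\cup\dots\cup T_i$ satisfies $t^\leftarrow\cup\{\neg\beta\}$.

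The ladder is *uniform* if the types within each $T_i$ agree on all modal subformulas. It is *full* if every assignment to the variables of $\alpha$ occurs in one of its types.

**Lemma 11** *The sentence $\alpha$ is satisfiable in a loose model iff it holds in some type of a ladder. It is satisfiable in a CO-model iff it holds in some type of a uniform ladder. The same equivalences hold for full models and full ladders.*

**Proof** In a loose model, group the worlds according to which $\Box$-subformulas they satisfy. These sets of subformulas grow along $R$. So there are at most $n+1$ groups, each a union of consecutive clusters. Let $T_i$ consist of the types of the worlds in the $i$th group from the bottom.

Condition (L1) holds because a true $\Box\beta$ remains true in all higher groups, while a false one has an accessible witness. Condition (L2) holds because worlds in lower groups are $I$-successors. Condition (L3) holds because an $I$-successor never lies in a higher group.

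In a CO-model, the set of true $\overleftarrow\Box$-subformulas shrinks along $R$. We may therefore group by all modal subformulas and still have at most $n+1$ groups. The same check now gives a uniform ladder.

Conversely, given a ladder, take as worlds the pairs $(i,t)$ with $t\in T_i$. Put $(i,t)R(j,u)$ iff $i\le j$. Put $(i,t)I(j,u)$ iff $j\le i$ and $u$ satisfies $t^\leftarrow$. By (L2) this is a loose model. By induction, using (L1) and (L3), the world $(i,t)$ agrees with $t$ on all subformulas of $\alpha$.

If the ladder is uniform, then worlds in the same cluster have the same $I$-successors. So the model is persistent, and Theorem 4 applies.

Full models clearly give full ladders. Given a full ladder, replace each world by copies carrying all assignments to the variables not in $\alpha$, and relate the copies as their originals were related. This gives a full model, and preserves persistence and the truth value of $\alpha$. ∎

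**Proof of the upper bounds** For Theorem 9 we use type elimination in the style of Pratt (1979). Try all sequences $(A_i,B_i)_{i\le k}$ of pairs of sets of subformulas, with $k\le n$. There are $2^{O(n^2)}$ of them. For each sequence, start with $T_i$ equal to the set of types $t$ such that:

- $t^\Box=B_i$ and $t^\leftarrow\subseteq A_i$;
- $t$ satisfies $B_j$ for all $j\le i$, and $A_j$ for all $j>i$.

These conditions guarantee (L2) and the forward direction of (L1), and deleting types preserves both. Repeatedly delete any type that lacks a witness required by (L3) or by the other direction of (L1). After exponential time we are left with a ladder.

Any ladder with nonempty levels is contained, level by level, in one of these outcomes. Indeed, let $B_i$ be the common value of $t^\Box$ on its $i$th level, and let $A_i$ be the union of the sets $t^\leftarrow$ there. Then none of its types is ever deleted. It remains to check whether some outcome has a type satisfying $\alpha$ and, for CO\*, is also full. By Theorem 1 and Lemma 11, this decides whether $\neg\alpha$ is a theorem.

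For Theorem 10, guess $k\le n$ and the values $b_i$ of all modal subformulas at each level. Say that an assignment $f$ to the variables is *allowed at $i$* if the type $(b_i,f)$ satisfies $b_j^\Box$ for all $j\le i$, and $b_j^\leftarrow$ for all $j>i$. This can be tested in polynomial time.

Guess an allowed type satisfying $\alpha$. Guess also, among the allowed types, the witnesses that (L1) and (L3) require for each $b_i$. There are at most $n(n+1)$ of these. If the guesses check, the allowed types form a uniform ladder. Conversely, any uniform ladder with nonempty levels that satisfies $\alpha$ supplies such guesses. So CO-satisfiability is in NP.

For CO\* we also require that every $f$ be allowed at some level. This adds one universal quantifier, so CO\*-satisfiability is in $\Sigma_2^p$. ∎

### 3.3 The Length of Derivations

One lower bound remains after any sound repair of CO\*. For $n\ge1$, let

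$$\lambda_n\equiv_{df}\overleftrightarrow\Diamond\bigwedge_{i=1}^n(p_i\equiv\mathsf B\neg p_i).$$

This sentence has $O(n)$ symbols. For an agent with a definite belief about each $p_i$, it says that being wrong about all of them is possible.

**Theorem 12** *The sentence $\lambda_n$ is CO\*-valid. Every derivation of it in a sound extension of CO\* uses at least $2^n$ distinct instances of **LP**. Conversely, every CO\*-valid sentence in $n$ variables has a derivation in CO\* $+\,\mathbf J$ that uses at most $2^n$ instances of **LP**.*

**Proof** The values of the sentences $\mathsf B\neg p_i$ do not depend on the world, and a CO\*-model realizes every assignment to $p_1,\dots,p_n$. So $\lambda_n$ is CO\*-valid.

Suppose a derivation uses only the instances $\overleftrightarrow\Diamond\alpha_1,\dots,\overleftrightarrow\Diamond\alpha_m$, where $m<2^n$. Choose a valuation satisfying each $\alpha_j$, and put these valuations in one cluster. Some assignment $a$ to $p_1,\dots,p_n$ does not occur among them. Above them put a single world that gives each $p_i$ the value opposite to $a(p_i)$.

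In this CO-model, $\mathsf B\neg p_i$ holds iff $a(p_i)$ is true. Since $a$ still does not occur, $\lambda_n$ is false. Yet every axiom used in the derivation holds throughout the model, and hence so does every line. The derivation therefore cannot end in $\lambda_n$.

For the converse, let $\alpha$ be CO\*-valid with $n$ variables. Let $\ell$ be the conjunction of the $2^n$ instances of **LP** that describe the assignments to these variables. A CO-model of $\ell$ can be made full by copying worlds, as in Lemma 11, without changing the truth value of $\alpha$. So $\ell\supset\alpha$ is CO-valid. By Theorem 4 it is a theorem of CO $+\,\mathbf J$. ∎

## 4 Concluding Remarks

The completeness theorems for CO and CO\* hold through modal depth one and fail at depth two. By Theorem 3, results about plausibility, belief, conditionals and only knowing can still rely on them. For the full language one should add $\mathbf J$. This makes the calculi complete, and lowers the complexity of their theorems from EXPTIME to coNP and $\Pi_2^p$, respectively.

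The proof that $\neg g$ is valid used only transitivity. So the counterexample also applies to any subsystem of CO intended for arbitrary preorders, the setting that Boutilier (1992) suggests for partially ordered possibility.

Two questions remain. Our embedding uses a relation $I$ that need not be transitive, and we do not know whether Corollary 8 survives the addition of all valid sentences of kind (iv) in Theorem 5. Also, Theorem 12 concerns calculi that ensure fullness through **LP**. It does not address calculi that allow modal sentences in place of the propositional $\alpha$ in that axiom.
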